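# Non-Orthogonal Tensor Factorization via Operator Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuleshov, Chaganty and Liang showed that the factors of a noisy tensor can be estimated by jointly diagonalizing a few of its projections. Their bounds hold only to first order in the noise, and they concern the minimizer of a non-convex objective. We give a globally convergent algorithm for symmetric third-order tensors with $k$ arbitrary linearly independent factors in $\mathbb R^d$. It uses $O(\log k)$ random projections and $k$ plug-in projections. For fixed conditioning and smallest weight, it tolerates adversarial noise of operator norm $\epsilon\asymp 1/(\sqrt d\log k)$. Throughout this range, the $i$-th factor is recovered with error $O(\epsilon\|v_i\|^2/\pi_i)$, where $\pi_i$ is its weight and $v_i$ is its inverse factor. We prove that this rate is minimax optimal, and we also improve the bounds for random projections alone. The main tool is a stability theorem for operator scaling, which lets us whiten the tensor without a second-moment matrix.

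## 1 Introduction

Suppose that we observe

$$\hat T=\sum_{i=1}^k\pi_i\,u_i^{\otimes3}+\epsilon R, \tag{1}$$

where $u_1,\dots,u_k\in\mathbb R^d$ are linearly independent unit vectors and $R$ is an arbitrary symmetric tensor of operator norm at most one. We wish to estimate the factors $u_i$. This is the central computational step of the method of moments for many latent-variable models [2].

Kuleshov, Chaganty and Liang [1] proposed a method with two stages. The first jointly diagonalizes a few random projections of $\hat T$. The second repeats the computation with projections along the estimated inverse factors. Their analysis needs no eigengap, but it has three limitations. The bounds contain an unquantified $o(\epsilon)$ term. For non-orthogonal factors, the diagonalization routine need not find the minimizer to which the bounds apply. Finally, the leading coefficient is at least $\sqrt k/\pi_{\min}$ even when all weights are equal.

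For orthogonal factors, other methods avoid these limitations [2–5]. For general linearly independent factors, the global guarantees that we know of come from matrix pencils [9–11]. These lose polynomial factors in the dimension in the error bound.

We remove all three limitations for general linearly independent factors. We keep the two-stage design and replace the diagonalization routine. The random projections are first balanced by operator scaling, which we prove makes the factors almost orthogonal. The factors are then located coarsely and refined by convex programs.

The final error is $O(\epsilon\|v_i\|^2/\pi_i)$. It does not depend on $d$, $k$ or the other weights, and it has no remainder term. Up to an absolute constant, it improves the non-orthogonal plug-in bound of [1] by a factor of at least $\sqrt k\,\|V\|$, where $V$ is the pseudoinverse of the factor matrix. A lower bound shows that no estimator has a better worst-case rate.

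**Notation.** We assume $2\le k\le d$ and $\epsilon>0$. After changing signs of the $u_i$, we may assume $\pi_i>0$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm; for a tensor, $\|R\|$ is the maximum of $R(x,y,z)$ over unit vectors. Spaces of matrices and tensors carry the Frobenius inner product. The projection of $\hat T$ along $w$ is the matrix $\hat T(I,I,w)$.

Let $U=[u_1,\dots,u_k]$, let $V=U^\dagger$ have rows $v_i$, and put $\kappa=\|U\|\|V\|$. Thus $1/\|v_i\|\le 1$ is the distance from $u_i$ to the span of the other factors. Let $\mu<1$ be an upper bound on $\max_{i\ne j}|u_i^\top u_j|$, and put $\theta=\sqrt{1-\mu^2}$.

We write $\Pi_x$ for the orthogonal projector onto $x^\perp$, and measure errors by

$$\sin(x,y)=\|\Pi_xy\|/\|y\|=\|\Pi_x-\Pi_y\|.$$

For unit vectors, $\min_\pm\|x\pm y\|\le\sqrt2\sin(x,y)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. The failure probability is $\delta\in(0,1/2)$, and $\ell=\log(k/\delta)$.

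## 2 Background

### 2.1 Tensor factorization algorithms

| Method | Factors | Noise level $\epsilon$ | Error |
|---|---|---|---|
| Power method [2, 3] | orthogonal | $\pi_{\min}/\sqrt d$ | $\epsilon/\pi_i$ |
| Matrix pencil [9, 10] | independent | $1/\mathrm{poly}$ | $\mathrm{poly}\cdot\epsilon$ |
| Two-stage method [1] | independent | $\epsilon\to0$ | $\frac{\sqrt{\Vert\pi\Vert_1\pi_{\max}}}{\pi_{\min}^2}\Vert V\Vert^3\epsilon+o(\epsilon)$ |
| This paper | independent | $\frac{\theta\,\pi_{\min}}{\Vert V\Vert^2\sqrt d\,\log k}$ | $\frac{\Vert v_i\Vert^2}{\pi_i}\epsilon$ |

*Table 1. Guarantees under adversarial noise, up to constants. "Poly" is a polynomial in the dimension and the conditioning parameters.*

In the orthogonal setting, Wang and Anandkumar [3] showed that the power method tolerates $\epsilon\asymp\pi_{\min}/\sqrt d$. Ma, Shi and Steurer [4] allow noise whose $d\times d^2$ flattening has small constant norm. Auddy and Yuan [5] proved algorithm-independent perturbation bounds of order $\epsilon/\pi_i$. The usual way to transfer such results to non-orthogonal factors is to whiten with a matrix such as $\sum_i\pi_iu_iu_i^\top$. That matrix is not part of the input (1).

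Alternating methods have guarantees when the factors have low coherence or a suitable initialization is available [6–8]. The last two of these works obtain statistical rates under random noise. Contracting a tensor against approximate inverse factors, as we do, appears in [1] and [7].

### 2.2 Simultaneous diagonalization

Noiseless projections have the form $U\Lambda_lU^\top$ with $\Lambda_l$ diagonal. Afsari [12] gave the first-order sensitivity analysis on which the non-orthogonal bounds of [1] rest. He and Kressner [11] gave a randomized algorithm with first-order bounds on the residual.

Our coarse step uses the near-kernel of the linear map $X\mapsto(A_lX-X^\top A_l)_l$. This device is known from algebraic joint block diagonalization [13] and robust vector space decomposition [14]. We extract rank-one matrices from this subspace by imposing a spectral constraint and contracting with Gaussian matrices. That idea is due to Ma, Shi and Steurer [4] and Schramm and Steurer [15].

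### 2.3 Operator scaling

Operator scaling [16, 17] transforms a tuple of matrices until $\sum_lA_lA_l^\top=\sum_lA_l^\top A_l=I$. Kwok, Lau and Ramachandran [18] bound the condition number of the transformation when $\sum_lA_l\otimes A_l$ has a spectral gap. That hypothesis fails here: for a balanced diagonal tuple, the top singular value has multiplicity at least $k$.

We scale by congruences, so we only need the spectrum to stay away from $-1$. Our proof is a level-set argument in the style of De Giorgi and Stampacchia. An expansion argument for matrix scaling appears in [19].

## 3 Tensor factorization via operator scaling

The algorithm receives $k,\mu,\epsilon$ and $\delta$. Set

$$\gamma=\frac1{200},\qquad \alpha=\frac\gamma{50},\qquad \omega=\frac{\alpha\theta}{36\log_2(2k)},\qquad \eta=2\epsilon\Big(1+\sqrt{d/L}\Big).$$

For independent $w_1,\dots,w_L\sim\mathcal N(0,I_d)$, define

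$$M_l=\frac{\hat T(I,I,w_l)}{\sqrt L},\qquad G(Q)=\sum_l(Q^\top M_lQ)^2,\qquad F(y)=[M_1y,\dots,M_Ly].$$

Two facts about the noiseless case explain the method. If the columns of $Q$ are suitably normalized inverse factors, then $G(Q)=I$, so we look for a whitening matrix by solving this equation. If $y$ is an inverse factor, then $F(y)$ and $\hat T(I,y,I)$ have rank one, so we refine $y$ by making these matrices nearly rank one.

**Algorithm 1 (two-stage factorization).**

1. *Project.* Let $\mathcal S$ be the top-$k$ left singular subspace of $M=[M_1,\dots,M_L]$. Let $Q\in\mathbb R^{d\times k}$ be an orthonormal basis of $\mathcal S$, divided by $\|M\|^{1/2}$.

2. *Scale.* While $\|G(Q)-I\|>\omega^2$, replace $Q$ by $Q\,G(Q)^{-1/4}$.

3. *Diagonalize coarsely.* Put $A_l=Q^\top M_lQ$. Let $P$ be the orthogonal projector of $\mathbb R^{k\times k}$ onto the bottom $k$ right singular vectors of $\mathcal L(X)=(A_lX-X^\top A_l)_l$. Find a linear map $\Psi$ from $k\times k$ matrices to symmetric matrices with
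$$\|\Psi-P\|\le4\alpha,\qquad \sum_{a,b}\Psi(e_ae_b^\top)^2\preceq2I.$$
Draw $k^{O(1)}\log(1/\delta)$ standard Gaussian matrices $Z$. Accept the top unit eigenvector $x$ of $\Psi(Z)$ if $\|(I-P)(xx^\top)\|_F\le26\alpha$. Let $\{x_i\}$ be a maximal set of accepted vectors with pairwise $|x_i^\top x_j|\le1/2$.

4. *Random-projection estimates.* For each $i$, start with $r=2\|Q\|$ and repeat the following.
   - Let $c=\mathrm{Refine}(\Phi,i,r)$ for $\Phi(y,h)=F(y)^\top h$.
   - Let $y$ minimize $\|F(y)\Pi_c\|$ over $y\in\Omega_{i,r}$, subject to $\|Q^\top F(y)\Pi_c\|\le100\eta\|Q\|r$.
   - If $\|y\|\le r/4$, halve $r$. Otherwise stop, set $r_i=r$, and let $\tilde u_i$ be $F(y)c$, normalized.

5. *Plug-in estimates.* Project $\hat T$ along the $k$ columns of $Q$. This determines $\Phi(y,h)=\hat T(I,y,h)$ on $\mathcal S\times\mathcal S$. Return $\hat u_i=\mathrm{Refine}(\Phi,i,r_i)$.

The search regions are

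$$\Omega_{i,r}=\{Q\xi:\|\xi-x_i\|\le\gamma,\ \|Q\xi\|\le r\},\qquad \mathcal H_r=\Big\{Q\xi:\frac{\|\xi\|^2}{\gamma^2}+\frac{\|Q\xi\|^2}{r^2}\le8\Big\}.$$

**Refine$(\Phi,i,r)$.** Start from any unit vector $p$. Perform the update

$$y\leftarrow\arg\min_{y\in\Omega_{i,r}}\ \max_{h\in\mathcal H_r}\|\Pi_p\Phi(y,h)\|,\qquad p\leftarrow\frac{\Phi(y,y)}{\|\Phi(y,y)\|}$$

a total of $\lceil\log_2(1/(\epsilon r^2))\rceil$ times, and return $p$.

Every optimization problem above is a semidefinite program. Steps 1–4 use only the $L$ random projections.

## 4 Perturbation analysis for orthogonal tensor factorization

We begin with the orthogonal case, which follows from Theorem 2 below. Throughout, $C_0$ is a sufficiently large absolute constant and $c_0>0$ is a sufficiently small one.

**Theorem 1 (Orthogonal factors, random projections).** *Let $\mu=0$, $L\ge C_0\log(k/\delta)$ and $\epsilon\le c_0\pi_{\min}/(\sqrt d\log k)$. With probability at least $1-\delta$, after relabeling, every $i$ satisfies*

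$$\sin(\tilde u_i,u_i)\lesssim\frac{\epsilon}{\pi_i}\left(1+\sqrt{\frac{d\log(k/\delta)}L}\right).$$

The corresponding theorem of [1] requires $L\gtrsim\log^2(kd/\delta)$. Its bound is of order

$$\left(\frac{\sqrt{\|\pi\|_1\pi_{\max}}}{\pi_i^2}+\frac{\log(kd/\delta)}{\pi_i}\sqrt{\frac dL}\right)\epsilon+o(\epsilon).$$

Theorem 1 improves both terms, uses fewer projections and removes the remainder. The orthogonal methods of [2–4] read the whole tensor.

## 5 Perturbation analysis for non-orthogonal tensor factorization

Our standing assumption is

$$L\ge C_0\log(k/\delta),\qquad \epsilon\le\frac{c_0\,\theta\,\pi_{\min}}{\|V\|^2\sqrt d\,\log k}. \tag{2}$$

It does not involve $\|U\|$ or $\pi_{\max}$. In particular, all the factors may be strongly correlated with a common direction. The proofs are in the appendices.

### Random projections

Put $\chi_i=\min\{\|v_i\|,\sqrt{\pi_{\max}/\pi_{\min}}\}$ and

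$$\mathrm{err}_i=\frac{\kappa\,\chi_i\,\|v_i\|}{\theta\,\pi_i}\left(1+\sqrt{\frac{d\log(k/\delta)}L}\right)\epsilon.$$

**Theorem 2 (Non-orthogonal factors, random projections).** *Assume (2). With probability at least $1-\delta$, after relabeling,*

$$\sin(\tilde u_i,u_i)\lesssim\mathrm{err}_i$$

*for every $i$ such that $\mathrm{err}_i\le c_0/\|v_i\|$.*

The last condition asks that the error be small compared with the distance from $u_i$ to the span of the other factors. When $\|v_i\|=1$ it can be dropped, since the conclusion is otherwise trivial. This gives Theorem 1.

Since $\|U\|\le\sqrt k$ and $k\pi_{\min}\le\|\pi\|_1$, we always have

$$\frac{\kappa\chi_i\|v_i\|}{\theta\pi_i}\le\frac{\sqrt{\|\pi\|_1\pi_{\max}}}{\pi_{\min}^2}\cdot\frac{\|V\|^2}{\sqrt{1-\mu^2}}.$$

The non-orthogonal random-projection theorem of [1] has this coefficient with $1-\mu^2$ in place of its square root. It also requires $L\gtrsim(1-\mu^2)^{-2}\log^2(kd/\delta)$, whereas our $L$ is independent of $\mu$ and $d$.

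### Plug-in projections

The following is our main result.

**Theorem 3 (Non-orthogonal factors, plug-in projections).** *Assume (2). With probability at least $1-\delta$, Algorithm 1 returns $k$ vectors that, after relabeling, satisfy*

$$\sin(\hat u_i,u_i)\lesssim\frac{\|v_i\|^2}{\pi_i}\,\epsilon\qquad\text{for every }i.$$

No initial estimate is assumed, and the extra condition of Theorem 2 is not needed.

### Lower bounds

**Theorem 4.** *There are absolute constants $c_1>0$ and $d_0$ with the following property. Let $k=d\ge d_0$, $\mu\in[0,1)$, $\sigma=\sqrt{1-\mu}$, $\pi,\epsilon>0$ and $L\ge1$. Consider any estimator that sees $L$ Gaussian directions and the corresponding projections, and outputs $k$ unit vectors. There is an instance of (1), with all weights equal to $\pi$ and $u_i^\top u_j=\mu$ for $i\ne j$, on which the following holds with probability at least $1/2$. Some factor is at sine distance at least*

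$$c_1\min\left\{\sigma,\ \frac{\epsilon}{\pi\sigma^2}\Big(1+\sqrt{d/L}\Big)\right\}$$

*from every output vector. For $L\ge d$, this applies to estimators that see all of $\hat T$.*

In these instances $\|v_i\|\asymp\|V\|=1/\sigma$ and $\theta\asymp\sigma$. There are three consequences.

- The rate in Theorem 3 is minimax optimal, including the power of $\|v_i\|$.
- The error in Theorem 1 is optimal up to a factor $\sqrt{\log(k/\delta)}$. For $L\asymp\log k$, its noise condition is optimal up to a factor $\log^{3/2}k$.
- Condition (2) reads $\epsilon\lesssim\pi\sigma^3/(\sqrt d\log k)$. The power $\sigma^3$ is needed to resolve the factors: at $\epsilon=\pi\sigma^3$, every estimator errs by a constant fraction of their spacing.

## 6 Convergence properties

On the event of Theorem 3, Step 2 stops after $O(k\omega^{-4}\log(k\pi_{\max}/\epsilon))$ iterations (Lemma 4). The radius $r$ always satisfies $\pi_{\max}^{-1/2}\lesssim r\lesssim\epsilon^{-1/2}$. Hence the loops in Step 4 and in Refine each have $O(\log(\pi_{\max}/\epsilon))$ rounds.

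Algorithm 1 therefore performs

$$\mathrm{poly}\big(d,\ L,\ 1/\theta,\ \log(1/\delta),\ \log(\pi_{\max}/\epsilon)\big)$$

arithmetic operations, spectral decompositions and semidefinite programs of polynomial size. We treat the last two as exact primitives. The exponent of $k$ in Step 3 is a large absolute constant, and we make no claim of practical efficiency.

## 7 Discussion

Logarithmically many projections suffice to whiten a tensor with arbitrary linearly independent factors. Apart from conditioning and one logarithm, this works at the noise level $1/\sqrt d$ known for the orthogonal power method. One further round of projections gives the optimal error.

Several questions remain. We do not know whether the factor $\log k$ in (2), or the factor $\kappa\chi_i/\theta$ in Theorem 2, can be reduced. Theorem 4 explains the factor $\sqrt d$ in (2) only when few projections are observed. We have also not treated asymmetric or higher-order tensors.

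## Appendix A. Setup

We use three published facts.

- **(F1)** [20] With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt n$.
- **(F2)** [21, Theorem 1] Let $X\in\mathbb R^{n\times p}$, $p\ge2$, have independent $\mathcal N(0,\Sigma)$ rows, with $\max_j\Sigma_{jj}\le1$. With probability $1-O(e^{-\Omega(n)})$, every $t\in\mathbb R^p$ satisfies
$$\|Xt\|/\sqrt n\ge\tfrac14\|\Sigma^{1/2}t\|-9\sqrt{(\log p)/n}\,\|t\|_1.$$
- **(F3)** [22] For symmetric $k\times k$ matrices $S_a$ and independent standard Gaussians $Z_a$, we have $\mathbb E\|\sum_aZ_aS_a\|\le(2\|\sum_aS_a^2\|\log2k)^{1/2}$.

Let $W=[w_1,\dots,w_L]$, $g_j=W^\top u_j/\sqrt L$, $c_j=g_j/\|g_j\|$ and $\Gamma=[c_1,\dots,c_k]$. Appendices A–C assume (2).

**Lemma 1.** *With probability at least $1-\delta/2$, the following hold.*

(a) *$\|W\|/\sqrt L\le2(1+\sqrt{d/L})$.*

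(b) *For all $i\neq j$, we have $\frac34\le\|g_j\|\le\frac54$, $\ \sin(c_i,c_j)\ge\theta/2$, and $|c_i^\top c_j-u_i^\top u_j|\lesssim\sqrt{\ell/L}$.*

(c) *For all $i$ and $t\in\mathbb R^k$, we have $\|\Pi_{u_i}Ut\|\lesssim\|\Pi_{c_i}\sum_jt_jg_j\|+\sqrt{\ell/L}\,\|t\|_1$.*

*Proof.* Part (a) follows from (F1). By (F1) and a union bound, $W^\top/\sqrt L$ distorts lengths on each plane $\mathrm{span}(u_i,u_j)$ by a relative amount $O(\sqrt{\ell/L})\le1/4$. This gives (b).

For (c), condition on $g_i$, which is independent of $W^\top\Pi_{u_i}$. We have $\Pi_{c_i}W^\top U=\Pi_{c_i}W^\top\Pi_{u_i}U$. In an orthonormal basis of $c_i^\perp$, this matrix has $L-1$ independent Gaussian rows with covariance $U^\top\Pi_{u_i}U$. Apply (F2) and take a union bound over $i$. ∎

We work on this event from now on. Let $b_j=\beta_ju_j$ with $\beta_j^2=\pi_j\|g_j\|$, and let $B=[b_1,\dots,b_k]$. The signs of the $\beta_j$ are free and will be fixed in Lemma 5. With $D_l=\mathrm{diag}(\Gamma_{l1},\dots,\Gamma_{lk})$ and $N_l=\epsilon R(I,I,w_l)/\sqrt L$, we have

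$$M_l=BD_lB^\top+N_l,\qquad\sum_lD_l^2=I.$$

Put $N(y)=[N_1y,\dots,N_Ly]=\epsilon R(I,y,I)W/\sqrt L$. By Lemma 1(a),

$$F(y)=B\,\mathrm{diag}(B^\top y)\,\Gamma^\top+N(y),\qquad\|N(y)\|\le\eta\|y\|. \tag{3}$$

Let $m=\min(L,d)$ and $\nu=\eta\sqrt m\le4\epsilon\sqrt d$. Since $N(y)$ has rank at most $m$, we have $\|N(y)\|_F\le\nu\|y\|$. Equivalently, $\sum_lN_l^2\preceq\nu^2I$.

**Lemma 2.** *There is a matrix $Y=[y_1,\dots,y_k]$ with range $\mathcal S$ and $B^\top Y=I$. It satisfies*

$$\|y_i\|\asymp\frac{\|v_i\|}{\sqrt{\pi_i}},\qquad\|Y\|\lesssim\frac{\|V\|}{\sqrt{\pi_{\min}}},\qquad\nu\|Y\|^2\le\omega.$$

*Proof.* Let $M^0=[BD_1B^\top,\dots,BD_LB^\top]$, and let $\lambda\ge\frac34\pi_{\min}/\|V\|^2$ be the least eigenvalue of $B^\top B$. Then $M^0(M^0)^\top\succeq\lambda BB^\top$. So $M^0$ has the same range as $U$, and its $k$-th singular value is at least $\lambda$.

We have $\|M-M^0\|\le\nu$. Hence the projections of $M$ and $M^0$ onto $\mathcal S^\perp$ have norms at most $\nu$ and $2\nu$. The largest principal angle between $\mathcal S$ and the range of $U$ therefore has sine at most $2\nu/\lambda\le1/2$.

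Thus orthogonal projection from $\mathcal S$ to the range of $U$ is bijective, with inverse of norm at most 2. Let $y_i$ be the preimage of $v_i/\beta_i$. The first two bounds follow, and the third follows from (2). ∎

Consequently,

$$K_l:=Y^\top M_lY=D_l+E_l,\qquad\sum_lE_l^2\preceq\omega^2I. \tag{4}$$

Lemma 1(b) also gives

$$1-|c_i^\top c_j|\ge\theta^2/8\qquad(i\ne j). \tag{5}$$

## Appendix B. Proofs for scaling and coarse diagonalization

### B.1 Stability and convergence of the scaling

By polar decomposition, each $Q\in\mathbb R^{d\times k}$ with range $\mathcal S$ can be written as $Q=Ye^{H/2}O$, with $H$ symmetric and $O$ orthogonal. Let $H$ have eigenvalues $h_a$ and orthonormal eigenvectors $q_a$. Set

$$s_{ab}=\sum_l(q_a^\top K_lq_b)^2,\qquad G_a=\sum_bs_{ab}e^{h_a+h_b}.$$

The $G_a$ are the diagonal entries of $G(Q)$ in the basis $(O^\top q_a)$.

**Lemma 3 (Stability).** *If $\mathrm{sign}(h_a)(G_a-1)\le\omega^2$ for every $a$, then $\|H\|\le\alpha$.*

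*Proof.* Let $\tau=36\omega/\theta\le1/2$ and $n(t)=\#\{a:|h_a|>t\}$. Fix $t\ge0$, write $n=n(t)$, and define

$$\varphi_a=\mathrm{sign}(h_a)\min\{(|h_a|-t)_+,\tau\},\qquad X=\sum_a\varphi_aq_aq_a^\top,$$

$$\mathcal E=\sum_l\|XK_l+K_lX\|_F^2=\sum_{a,b}s_{ab}(\varphi_a+\varphi_b)^2.$$

We bound $\mathcal E$ from above in terms of $n(t)$ and from below in terms of $n(t+\tau)$.

The truncation $h_a\mapsto\varphi_a$ is odd, nondecreasing and 1-Lipschitz. Hence $\varphi_a+\varphi_b$ is zero or has the sign of $h_a+h_b$, and $|\varphi_a+\varphi_b|\le\min\{|h_a+h_b|,1\}$. Since $|e^x-1|\ge\frac12\min\{|x|,1\}$, we get

$$\frac{\mathcal E}4\le\frac12\sum_{a,b}s_{ab}(\varphi_a+\varphi_b)(e^{h_a+h_b}-1)=\sum_a\varphi_a(G_a-1)+\mathrm{tr}\Big[X\Big(I-\sum_lK_l^2\Big)\Big].$$

The first term on the right is at most $\omega^2\tau n$. Substituting $I=\sum_l(K_l-E_l)^2$, the second term equals

$$-\sum_l\langle XK_l+K_lX,E_l\rangle+\mathrm{tr}\Big[X\sum_lE_l^2\Big].$$

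This last trace is at most $\omega^2\tau n$ by (4).

Let $\Lambda$ be the projector onto the range of $X$, which has rank $n$. The compression of $XK_l+K_lX$ to $\ker X$ vanishes. So in the inner products we may replace $E_l$ by $E_l-(I-\Lambda)E_l(I-\Lambda)$. The squared Frobenius norms of these matrices sum to at most $2\sum_l\|E_l\Lambda\|_F^2\le2n\omega^2$. By Cauchy–Schwarz,

$$\frac{\mathcal E}4\le\omega\sqrt{2n\mathcal E}+\omega^2n\le\frac{\mathcal E}8+5\omega^2n.$$

Thus $\mathcal E\le40\omega^2n(t)$.

For the lower bound, (5) gives

$$\sum_l\|XD_l+D_lX\|_F^2=\sum_{i,j}X_{ij}^2\|c_i+c_j\|^2\ge\frac{\theta^2}4\|X\|_F^2.$$

By (4), $\sqrt{\mathcal E}\ge(\theta/2-2\omega)\|X\|_F\ge\theta\|X\|_F/4$. Since $\|X\|_F^2\ge\tau^2n(t+\tau)$, we obtain $\mathcal E\ge81\omega^2n(t+\tau)$.

Hence $n(t+\tau)\le n(t)/2$ for every $t\ge0$. As $n(0)\le k$, it follows that $\|H\|\le\tau\log_2(2k)=\alpha$. ∎

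**Lemma 4 (Convergence).** *Step 2 stops after $O(k\omega^{-4}\log(k\pi_{\max}/\epsilon))$ iterations. Its output satisfies $\|H\|\le\alpha$.*

*Proof.* The second claim follows from Lemma 3. For the first, consider

$$f(Q)=\tfrac14\mathrm{tr}\,G(Q)-\tfrac12\log\det(Q^\top Q)=\tfrac14\sum_{a,b}s_{ab}e^{h_a+h_b}-\tfrac12\sum_ah_a+\text{const}.$$

*A global minimizer exists.* Let $Q_*$ minimize $f$ on the compact set $\|H\|\le1$. With the eigenvectors fixed, $\partial f/\partial h_a=(G_a-1)/2$. Moving $h_a$ towards zero is feasible, so $\mathrm{sign}(h_a)(G_a-1)\le0$ at $Q_*$. By Lemma 3, $Q_*$ is an interior point.

For symmetric $S$, the derivative of $f(Q_*e^{tS/2})$ at $t=0$ is $\frac12\mathrm{tr}[S(G(Q_*)-I)]$. Hence $G(Q_*)=I$. Now parametrize an arbitrary $Q$ using $Q_*$ in place of $Y$. The corresponding weights $s_{ab}$ have unit row sums, so

$$f(Q)-f(Q_*)=\tfrac14\sum_{a,b}s_{ab}\big(e^{h_a+h_b}-1-h_a-h_b\big)\ge0.$$

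*Each iteration decreases $f$.* By (4), the $K_l$ have no common null vector, so $G(Q)\succ0$. Let its eigenvalues be $\lambda_a$, and write $A_l=Q^\top M_lQ$ in its eigenbasis. Then $\sum_{l,b}(A_l)_{ab}^2=\lambda_a$. After the update, the trace of $G$ is

$$\sum_{l,a,b}\frac{(A_l)_{ab}^2}{\sqrt{\lambda_a\lambda_b}}\le\sum_{l,a,b}(A_l)_{ab}^2\,\frac{\lambda_a^{-1}+\lambda_b^{-1}}2=k.$$

So $f$ decreases by at least $\frac14\sum_a(\lambda_a-1-\log\lambda_a)$. This is at least $\omega^4/16$ when $\|G(Q)-I\|>\omega^2$.

*The initial gap is small.* Initially $G(Q)\preceq I$, so $f(Q)-f(Q_*)\le\frac k2\log(\|Q_*\|^2\|M\|)$. Finally, $\|Q_*\|^2\lesssim\|Y\|^2\le1/\epsilon$ and $\|M\|\le\|B\|^2+\nu\lesssim k\pi_{\max}$. ∎

### B.2 Coarse diagonalization

Fix the output $Q=Ye^{H/2}O$ of Step 2. Put $J=Q^\top B=O^\top e^{H/2}$ and $o_i=O^\top e_i$. Then

$$A_l=JK_lJ^\top,\qquad y_i=QJ^{-\top}e_i,\qquad\|J\|,\ \|J^{-1}\|\le e^{\alpha/2}.$$

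**Lemma 5.** *With probability at least $1-\delta/2$, Step 3 returns exactly $k$ vectors. After relabeling them and choosing the signs of the $\beta_i$, we have $\|x_i-J^{-\top}e_i\|\le\gamma$ for all $i$.*

*Proof.* *The near-kernel.* Define $\mathcal L_0$ like $\mathcal L$, with $JD_lJ^\top$ in place of $A_l$. By (4), $\|\mathcal L-\mathcal L_0\|\le3\omega$. For $X=J^{-\top}SJ^\top$,

$$\mathcal L_0(X)=\big(J(D_lS-S^\top D_l)J^\top\big)_l.$$

The $(i,j)$ entries of the matrices $D_lS-S^\top D_l$ form the vector $S_{ij}c_i-S_{ji}c_j$. For $i\ne j$, its squared norm is at least $\theta^2(S_{ij}^2+S_{ji}^2)/8$ by (5). Therefore

$$\ker\mathcal L_0=\{J^{-\top}SJ^\top:S\text{ diagonal}\},\qquad\|\mathcal L_0X\|_F\ge\tfrac\theta4\,\mathrm{dist}(X,\ker\mathcal L_0).$$

The bottom $k$ singular values of $\mathcal L$ are at most $3\omega$. So every unit vector in the range of $P$ is within $24\omega/\theta\le\alpha$ of this kernel.

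Let $P_*$ project onto $\mathrm{span}\{o_io_i^\top\}$. We have $\|J^{-\top}SJ^\top-O^\top SO\|_F\le2\alpha\|S\|_F$. All three subspaces have dimension $k$, so $\|P-P_*\|\le3\alpha$. Moreover, $\sum_{a,b}P_*(e_ae_b^\top)^2=I$. The program for $\Psi$ is thus feasible, and any solution satisfies $\|\Psi-P_*\|\le7\alpha$.

*Every factor is found.* Fix $i$, and write $Z=g\,o_io_i^\top+Z'$, where $g=o_i^\top Zo_i$ is a standard Gaussian independent of $Z'$. By Jensen's inequality and (F3), $\mathbb E\|\Psi(Z')\|\le2\sqrt{\log2k}$. With probability at least $k^{-O(1)}$, we therefore have both

$$\|\Psi(Z')\|\le4\sqrt{\log2k}\qquad\text{and}\qquad g\ge4\alpha^{-1}\sqrt{\log2k}.$$

In that case $\|\Psi(Z)/g-o_io_i^\top\|\le8\alpha$, and the Davis–Kahan theorem gives $\sin(x,o_i)\le16\alpha$. The vector $x$ is accepted, because $3\alpha+16\sqrt2\,\alpha\le26\alpha$. With the stated number of trials, this happens for every $i$ with probability at least $1-\delta/2$.

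*Every accepted vector is accurate.* If $x$ is accepted, then

$$1-\max_j(x^\top o_j)^2\le1-\sum_j(x^\top o_j)^4=\|(I-P_*)(xx^\top)\|_F^2\le(29\alpha)^2.$$

So $x$ is within $42\alpha$ of some $\pm o_j$, and the maximal set contains exactly one vector for each $j$. Changing the sign of $\beta_j$ changes the sign of $o_j$ and preserves all earlier bounds. The claim now follows from $\|J^{-\top}e_j-o_j\|\le\alpha$. ∎

## Appendix C. Proofs of Theorems 2 and 3

We work on the events of Lemmas 1 and 5, and fix $i$. Call $r$ *admissible* if $\|y_i\|\le r\le2\|Q\|$. The initial radius is admissible. For admissible $r$, Lemmas 2 and 5 give

$$y_i\in\Omega_{i,r},\qquad\epsilon r^2\le\eta r^2\le\nu r^2\le5\omega\le10^{-5}\theta. \tag{6}$$

For $y\in\Omega_{i,r}$ and $h\in\mathcal H_r$, the definitions and $B^\top Q=J^\top$ give

$$\|B^\top y-e_i\|\le3\gamma,\qquad y-y_i\in\mathcal H_r,\qquad\|B^\top h\|\le4\gamma,\qquad\|h\|\le3r. \tag{7}$$

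### C.1 Refinement

**Lemma 6.** *Let $r$ be admissible, and let*

$$\Phi_0(y,h)=\sum_j(b_j^\top y)(b_j^\top h)\,p_j,\qquad\tfrac12\le\|p_j\|\le2.$$

*Suppose that $\Phi$ is bilinear and $\|\Phi(y,h)-\Phi_0(y,h)\|\le\eta'\|y\|\|h\|$, where $\epsilon\le\eta'\le\eta$. Then $\mathrm{Refine}(\Phi,i,r)$ returns a vector $p$ with $\sin(p,p_i)\le43\eta'r^2$.*

*Proof.* Consider one iteration, and let $s=\sin(p,p_i)$ at its start. By (7) and Cauchy–Schwarz, $\|\Phi_0(y,h)\|\le9\gamma$ on $\Omega_{i,r}\times\mathcal H_r$.

Since $\Phi_0(y_i,h)=(b_i^\top h)p_i$, the objective at $y_i$ is at most $8\gamma s+3\eta'r^2$. Let $y$ be the minimizer and take $h=y-y_i$. Then $\|\Pi_p\Phi_0(y,h)\|\le8\gamma s+6\eta'r^2$. As $\|\Pi_p-\Pi_{p_i}\|=s$, it follows that

$$\|\Pi_{p_i}\Phi_0(y,h)\|\le17\gamma s+6\eta'r^2.$$

We also have the exact identity

$$\Phi_0(y,y)=(b_i^\top y)\,p_i+\Phi_0(y,h).$$

Hence $\|\Pi_{p_i}\Phi(y,y)\|\le17\gamma s+7\eta'r^2$, while $\|\Phi(y,y)\|\ge(1-3\gamma)/2-9\gamma-\eta'r^2\ge1/3$.

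The new sine is therefore at most $s/2+21\eta'r^2$. After the prescribed number of iterations, it is at most $\epsilon r^2+42\eta'r^2$. ∎

The lemma applies in Step 4 with $p_j=c_j$ and $\eta'=\eta$. It applies in Step 5 with $p_j=u_j/\|g_j\|$ and $\eta'=\epsilon$.

Consider a round of Step 4 with admissible $r$, and put $s=\sin(c,c_i)\le43\eta r^2$. For $\zeta\in\mathbb R^k$ with $\zeta_i=0$, define

$$\rho(\zeta)=\|\mathrm{diag}(\zeta)\Gamma^\top\Pi_{c_i}\|.$$

This matrix has rank at most $m$, and its Frobenius norm is at least $\theta\|\zeta\|/2$ by Lemma 1(b). This proves the first inequality below. The second follows from the first and (6). The third follows from the second and $\|\mathrm{diag}(\zeta)\Gamma^\top\|\le\|\zeta\|$:

$$\|\zeta\|\le\frac{2\sqrt m}\theta\rho(\zeta),\qquad s\|\zeta\|\le\frac{\rho(\zeta)}2,\qquad\rho(\zeta)\le2\|\mathrm{diag}(\zeta)\Gamma^\top\Pi_c\|. \tag{8}$$

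**Lemma 7.** *In every round of Step 4, the radius is admissible and $y_i$ is feasible. The loop stops with $\|y_i\|\le r_i\le7\|y_i\|$.*

*Proof.* Suppose $r$ is admissible. By (3),

$$\|Q^\top F(y_i)\Pi_c\|\le\|J\|s+\eta\|Q\|r\le100\eta\|Q\|r,$$

so $y_i$ is feasible. Let $y$ be the minimizer, let $z=B^\top y$, and let $z'=z-z_ie_i$. The constraint and (3) give

$$\|\mathrm{diag}(z')\Gamma^\top\Pi_c\|\le101\|J^{-1}\|\eta\|Q\|r\le125\eta\|Y\|r. \tag{9}$$

By (8), $\|z'\|\le500\nu\|Y\|r/\theta$. Since $y=Yz$,

$$\|y-z_iy_i\|\le500\,\omega r/\theta\le r/10.$$

Recall that $|z_i-1|\le3\gamma$. If $\|y\|\le r/4$, then $\|y_i\|\le r/2$, so the halved radius is admissible. Admissibility bounds $r$ from below, so the loop eventually stops. At that point $\|y\|>r/4$, which gives $\|y_i\|\ge r/7$. ∎

### C.2 Plug-in projections

*Proof of Theorem 3.* Lemmas 6, 7 and 2 give

$$\sin(\hat u_i,u_i)\le43\epsilon r_i^2\lesssim\epsilon\|y_i\|^2\lesssim\epsilon\|v_i\|^2/\pi_i.\qquad∎$$

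### C.3 Random projections

*Proof of Theorem 2.* Take $r,c,y,z,z'$ from the last round of Step 4, so that $r\asymp\|v_i\|/\sqrt{\pi_i}$. Choose the sign of $c$ so that $\|c-c_i\|\le\sqrt2s$. Put $\zeta_j=\beta_jz'_j$.

We bound $\rho(\zeta)$ in two ways. First, (8), (9) and Lemma 2 give

$$\rho(\zeta)\lesssim\eta r\|V\|\sqrt{\pi_{\max}/\pi_{\min}}.$$

Second, since $y$ is the minimizer,

$$\|F(y)\Pi_c\|\le\|F(y_i)\Pi_c\|\le|\beta_i|s+\eta r\lesssim\eta r\|v_i\|.$$

Multiply (3) by $V$ on the left and by $\Pi_c$ on the right, and delete row $i$. With (8), this gives $\rho(\zeta)\lesssim\eta r\|V\|\|v_i\|$. Together, the two bounds yield

$$\rho(\zeta)\lesssim\eta r\|V\|\chi_i. \tag{10}$$

Next we bound $a=\Pi_{u_i}F(y)c$. By (3),

$$F(y)c=z_i(c_i^\top c)\,b_i+U\,\mathrm{diag}(\zeta)\Gamma^\top c+N(y)c.$$

Let $t_j=\zeta_j\,u_j^\top u_i$. Lemma 1(b) gives

$$\|\mathrm{diag}(\zeta)\Gamma^\top c-t\|\lesssim\big(s+\sqrt{\ell/L}\big)\|\zeta\|.$$

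Since $\|U^\top u_i\|\le\|U\|$, we have $\|t\|_1\le\|U\|\|\zeta\|$ and $\|\Pi_{c_i}\sum_jt_jg_j\|\le\frac54\|U\|\rho(\zeta)$. Lemma 1(c) and (8) now give

$$\|a\|\lesssim\eta r+\|U\|\Big(\rho(\zeta)+\sqrt{\ell/L}\,\|\zeta\|\Big)\lesssim\eta r+\frac{\|U\|\rho(\zeta)}\theta\Big(1+\sqrt{\ell m/L}\Big).$$

Because $m=\min(L,d)$, we have $(1+\sqrt{d/L})(1+\sqrt{\ell m/L})\lesssim1+\sqrt{d\ell/L}$. With (10), this shows that $\|a\|\lesssim\sqrt{\pi_i}\,\mathrm{err}_i$.

Finally, write $F(y)c=\lambda u_i+a$. Taking the inner product with $y_i$ and using (6) and (7),

$$\lambda/\beta_i+y_i^\top a=z_i\,c_i^\top c+y_i^\top N(y)c\ge0.9.$$

Here $|y_i^\top a|\lesssim\|v_i\|\,\mathrm{err}_i\le c_0$. For small $c_0$ we get $|\lambda|\ge|\beta_i|/2$, and so $\sin(\tilde u_i,u_i)\le\|a\|/|\lambda|\lesssim\mathrm{err}_i$. ∎

## Appendix D. Proof of Theorem 4

*The instances.* Let $\mathbf 1$ be the all-ones vector. Choose at least $2^{d-3}$ unit vectors $h\perp\mathbf 1,e_1,e_2$ at pairwise distance at least $1/2$; a volume argument shows that they exist. For $t\in(0,1/2]$, let $O_h$ be the rotation by angle $t$ that turns $(e_1-e_2)/\sqrt2$ towards $h$ and fixes the orthogonal complement of their span. Let $b\ge0$ solve $2\sigma b+db^2=\mu$, and set

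$$u_j^h=\sigma O_he_j+b\mathbf 1,\qquad T_h=\pi\sum_j(u_j^h)^{\otimes3}.$$

Since $O_h\mathbf 1=\mathbf 1$, the Gram matrix of the factors is $\sigma^2I+\mu\mathbf 1\mathbf 1^\top$. In particular, $\|V\|=1/\sigma$ and $\|v_j\|^2\ge(1-1/d)/\sigma^2$.

Define $T_0$ in the same way, with $I$ in place of $O_h$. We have $\sum_jO_he_j=\mathbf 1$ and $\sum_j(O_he_j)^{\otimes2}=I$, so all mixed terms cancel in the difference:

$$\Delta:=T_h-T_0=\pi\sigma^3\sum_j\big((O_he_j)^{\otimes3}-e_j^{\otimes3}\big).$$

Changing one mode at a time gives $\|\Delta\|_F\le3\pi\sigma^3\|O_h-I\|_F\le3\sqrt2\,\pi\sigma^3t$.

*Separation.* Let $h\ne h'$. Then

$$\|u_1^h-u_1^{h'}\|=\sigma\sin t\,\|h-h'\|/\sqrt2\ge\sigma t/4.$$

Also $\|u_1^h+u_1^{h'}\|\ge1$, and $\|u_1^h\pm u_j^{h'}\|\ge\sqrt2\sigma-2\sigma t\ge\sigma t/4$ for $j\ne1$.

Call an output *successful for $h$* if every $u_j^h$ is within sine distance $\sigma t/12$ of some output vector. The $k$ outputs then correspond bijectively to the $k$ factors. If an output were successful for both $h$ and $h'$, then $u_1^h$ would be within $2\sqrt2\,\sigma t/12<\sigma t/4$ of some $\pm u_j^{h'}$. So an output is successful for at most one $h$.

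*Information.* Let $Z$ be a standard Gaussian in the space of symmetric tensors, and let $R=Z/(C_1\sqrt d)$. By a standard net argument, $\|R\|\le1$ with probability at least $0.99$ for a suitable absolute constant $C_1$.

Let $P_W$ project onto the span of the $w_l$, which has dimension $m=\min(L,d)$. Given $W$, the observations are equivalent to the component of $\hat T$ orthogonal to the symmetric tensors on $\ker P_W$. The corresponding component of $\Delta$ has squared norm at most $3\|\Delta(I,I,P_W)\|_F^2$. The expectation of this bound over $W$ is $3(m/d)\|\Delta\|_F^2$.

The Kullback–Leibler divergence between the laws of the observations under $T_h$ and $T_0$ is therefore $O(m\pi^2\sigma^6t^2/\epsilon^2)$. Take

$$t=c_2\min\Big\{1,\ \frac{\epsilon\sqrt{d/m}}{\pi\sigma^3}\Big\}$$

with a small absolute constant $c_2$. The divergence is then $O(c_2^2d)$.

For uniformly random $h$ and $d\ge d_0$, Fano's inequality shows that the estimator is unsuccessful with probability at least $3/4$. Discard the event $\|R\|>1$ and average. This gives a fixed $h$ and a fixed $R$ with $\|R\|\le1$ for which the estimator is unsuccessful with probability at least $1/2$.

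Since $\sqrt{d/m}\ge\frac12(1+\sqrt{d/L})$, the error $\sigma t/12$ has the claimed size. When $L\ge d$, the projections determine $\hat T$ almost surely, which proves the last assertion. ∎
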